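# Characterizing Anchored Twig Queries with Examples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of positive and negative examples *characterizes* a query within a class if every query of the class that agrees with the examples is equivalent to it. Staworko and Wieczorek (ICDT 2015) showed that every anchored twig query is characterized by polynomially many XML trees of polynomial size. Their argument determines the immediate generalizations of a query within the anchored class, first under an injective semantics and then under the standard one.

We give a short, self-contained proof that needs neither step. Negative examples can be built from queries that are *not* anchored, and a single three-line recursion produces all the queries required. A query with $n$ nodes is characterized by at most $n+1$ examples with at most $4n^3$ nodes in total.

**Keywords and phrases** Query characterization, Twig queries, Teaching sets, Frontiers

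## 1 Introduction

A query can be explained by showing documents that it accepts and documents that it rejects. The explanation is complete when it leaves only one candidate query, and it is usable when the documents are few and small. Staworko and Wieczorek [9] studied when both goals can be met for *twig queries*, the tree patterns with child edges, descendant edges and wildcards. Arbitrary twig queries may need exponentially many examples. Their main theorem [9, Theorem 7.3] states that polynomially many examples of polynomial size suffice for *anchored* queries, in which inner wildcards do not touch descendant edges.

Two positive examples force any competing query to be at least as general as the target $q$. The difficulty is to exclude the strictly more general ones. In [9] this is done by finding the most specific *anchored* queries above $q$. Elementary generalization steps can destroy anchoredness, so that proof has several stages:

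1. relating the steps to injective embeddings (Lemma 6.2);
2. combining them into six rules that stay in the anchored class (Lemma 6.3);
3. minimizing queries with these rules (Theorem 7.1);
4. returning to the standard semantics by duplicating subqueries (Lemma 7.2).

Our starting point is that there is no need to stay in the class. A query $s$ is turned into a document by stretching its descendant edges into long paths. An anchored query of small height holds in this document exactly when it embeds in $s$, *whether or not $s$ is anchored*. We may therefore erase labels and relax edges with no side conditions. Stages 1 and 2 disappear, and stage 3 shrinks to deleting redundant branches. What remains is the duplication, whose correctness and size are checked in one induction.

This paper offers:

- a complete proof of the main theorem of [9] from two elementary lemmas, with explicit bounds and a polynomial-time construction;
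- as a by-product, a brief proof of the corresponding theorem for the injective semantics [9, Theorem 6.4].

**Related work.** The only earlier proof of the theorem that we know is the one in [9]. We keep its overall plan and its idea of replacing a branch by all of its generalizations at once. The two positive examples come from [8], which builds on Miklau and Suciu [7]. Our Lemma 3.2 is a variant of [9, Lemma 5.2], and its proof follows the argument given for paths in [8, Claim 1]. Both of those statements assume that the stretched query is anchored. Dropping this assumption is what shortens the rest.

The recursion of Section 4 also has precedents. Without descendant edges, it is the description of upper neighbors of $\mathcal{EL}$ concepts by Baader et al. [1] and Kriegel [6]. Our rule for relaxing a child edge has the same form as the rule for role inclusions of Funk, Jung and Lutz [4]. Ten Cate and Dalmau [2] characterize conjunctive queries through *frontiers*, that is, sets covering all strict generalizations, and their frontiers may also leave the class of the target. These results do not apply directly here, because our examples must be trees in which the descendant relation is the transitive closure of the child relation. Fortin et al. [3] use padded words to characterize path-shaped temporal queries. In learning theory, characterizing sets are known as teaching sets [5]. Our proofs assume none of these results.

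**Organization.** Section 2 fixes the terminology. Section 3 turns queries into documents, and Section 4 studies the generalization operation. Section 5 combines the two to prove the theorem. Section 6 concludes.

## 2 Basic notions

This section restates the setting of [9]. Fix an infinite set $\Sigma$ of labels and a root label $r\in\Sigma$.

**Trees and queries.** A *pattern* is a finite rooted unordered tree whose nodes carry labels from $\Sigma\cup\{\star\}$ and whose edges have type $/$ (child) or $//$ (descendant). A node is *named* if its label is not the wildcard $\star$. The *size* of a pattern is its number of nodes, and its *height* is the largest number of edges on a downward path. A *subpattern* consists of a node and everything below it.

A *twig query*, or just *query*, is a pattern with root label $r$. A *tree*, or document, is a query with no $\star$ and no $//$. In examples we use XPath-like notation, with branches in square brackets.

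**Embeddings.** An *embedding* of a pattern $p$ in a pattern $s$ is a map on nodes that sends

- the root to the root,
- each named node to a node with the same label,
- each $/$-edge to a $/$-edge, preserving direction, and
- the upper and lower ends of each $//$-edge to the upper and lower ends of a nonempty downward path.

We write $p\to s$ if one exists. Embeddings compose, and $p\to s$ implies $\mathit{height}(p)\le\mathit{height}(s)$. The relation $\to$ can be tested in polynomial time by the usual bottom-up computation on pairs of nodes.

A tree $t$ *satisfies* a query $q$ if $q\to t$. Two queries are *equivalent* if the same trees satisfy them. By composition, queries that embed in each other are equivalent.

**Examples.** An *example* is a tree marked $+$ or $-$. A query is *consistent* with a set of examples if all the positive trees and none of the negative trees satisfy it. The set *characterizes* $q$ in a class $\mathcal Q$ if $q$ is consistent with it and every consistent query of $\mathcal Q$ is equivalent to $q$. The class is *succinctly characterizable* if each $q\in\mathcal Q$ has a characterizing set in which both the number and the sizes of the examples are bounded by a fixed polynomial in the size of $q$.

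## 3 Anchored twig queries

In this section we show that anchored queries cannot tell a query from a sufficiently stretched document built from it.

▶ **Definition 3.1** ([9]). A query is *anchored* if all edges at its inner (non-leaf) $\star$-nodes are $/$-edges and each of its $\star$-leaves is entered by a $//$-edge.

Let $s$ be a query, $z\in\Sigma$ and $k\ge0$. The tree $t_{z,k}(s)$ is obtained by replacing each $\star$ with $z$, and each $//$-edge with a path of $k+1$ child edges whose $k$ inner nodes are labeled $z$. We call these inner nodes *new* and the nodes of $s$ *old*. The identity on old nodes shows that $s\to t_{z,k}(s)$.

▶ **Lemma 3.2.** *Let $p$ be an anchored query of height at most $k$ that does not use the label $z$. For every query $s$, anchored or not,*
$$p\to t_{z,k}(s)\quad\text{if and only if}\quad p\to s .$$

**Proof.** The "if" direction follows by composition. Conversely, take an embedding of $p$ in $t_{z,k}(s)$. Since $p$ does not use $z$, each named node goes to an old node that has the same label in $s$.

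Every $/$-edge of $p$ lies on a downward path of $/$-edges with both ends named. Indeed, a $\star$-node touched by a $/$-edge is neither the root nor a leaf and has only $/$-edges, so the path can be continued through it. The image of such a path joins two old nodes and has at most $k$ edges. If it used one edge of a path replacing a $//$-edge, it would have to use all $k+1$ of them. Hence every $/$-edge of $p$ goes to a $/$-edge of $s$.

In particular, only $\star$-leaves can go to new nodes. Such a leaf is entered by a $//$-edge, so we may slide its image down to the first old node. Now all images are old. The ancestor order on old nodes is that of $s$, so we have an embedding of $p$ in $s$. ◀

## 4 A single generalization operation

In this section we weaken one requirement of a query while preserving every generalization that lacks this requirement.

**Conditions.** We identify a pattern with the multiset of *conditions* at its root. These are:

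- the root label $a$, if the root is named;
- one *branch* $es$ for each child, where $e\in\{/,//\}$ is the type of the edge and $s$ is the subpattern at the child.

Thus a single $\star$-node is $\emptyset$, and $r/a//b$ is $\{r,\ /\{a,\ //\{b\}\}\}$. We write $q-c$ for $q$ with one occurrence of $c$ removed, and $\cup$ for the sum of multisets. A condition $c$ is also regarded as the pattern $\{c\}$.

An embedding maps each branch into a single branch, and different branches can be mapped independently. Therefore
$$p\to s\quad\text{if and only if}\quad\text{every } c\in p \text{ embeds in some } d\in s. \tag{1}$$
In particular, if $p\not\to s$, then $c\not\to s$ for some $c\in p$.

The *weight* $\|p\|$ is the number of edges of $p$ plus its number of named nodes. So $\|a\|=1$, $\|es\|=1+\|s\|$ and $\|p\|=\sum_{c\in p}\|c\|$.

**Reduced queries.** A query is *reduced* if at no node does one branch embed in another branch of that node. If a branch does, deleting it leaves a query that embeds in the original one and vice versa. The deletion creates no new leaf, so it preserves anchoredness. By repeating it, we turn any anchored query into an equivalent reduced anchored query in polynomial time, without increasing its size.

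▶ **Definition 4.1.** For a pattern $q$ and a condition $c\in q$, let $q^c=(q-c)\cup W(c)$, where
$$
\begin{aligned}
W(a)&=\emptyset,\\
W(//s)&=\{\,//s^d : d\in s\,\},\\
W(/s)&=\{\,/s^d : d\in s\,\}\cup\{\,//s\,\}.
\end{aligned}
$$

So a label is erased, and a branch is replaced by several copies, each weakened in a different way. An immediate induction gives $\mathit{height}(q^c)\le\mathit{height}(q)$.

For example, if $q=r/a//b$ and $c$ is its only branch, then
$$q^c=r[/{\star}//b]\,[/a//{\star}]\,[//a//b].$$
This query is not anchored, which by Lemma 3.2 will do no harm.

▶ **Lemma 4.2.** *Let $q$ be a subpattern of a reduced anchored query, and let $c\in q$. Then:*

1. *$c\not\to q^c$;*
2. *for every pattern $p$, if $p\to q$ and $c\not\to p$, then $p\to q^c$;*
3. *$\|q^c\|\le\|q\|\cdot\|c\|$.*

**Proof.** We use induction on the height of $q$. If $c$ is a label, then $q^c$ is $q$ with its root label erased, and Claims 1 and 3 are clear. In Claim 2 the root of $p$ must be a wildcard, so the same embedding works.

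Now let $c=es$. By induction, the three claims hold for $s$ and each $d\in s$.

*Claim 1.* By (1), it suffices to show that $c$ embeds in no member of $q^c$. It embeds in no member of $q-c$ because the query is reduced, and clearly $/s\not\to//s$. Suppose that $es\to es^d$ for some $d\in s$. As $s^d$ is no higher than $s$, the root of $s$ must go to the root of $s^d$. Then $s\to s^d$, and so $d\to s^d$, contradicting Claim 1 for $s$.

*Claim 2.* By (1), it suffices to take a condition $c'\in p$ that embeds in $c$ and to embed it in a member of $W(c)$. Such a condition is a branch $c'=e'p'$. Fix an embedding of $e'p'$ in $es$. There are three cases.

- *The edge types differ.* Then $e'=//$ and $e=/$, and the same map embeds $c'$ in $//s\in W(c)$.
- *The types agree and the root of $p'$ goes to the root of $s$.* Then $p'\to s$. Moreover $s\not\to p'$, since otherwise $c\to c'\to p$. Choose $d\in s$ with $d\not\to p'$. Claim 2 for $s$ gives $p'\to s^d$, so $c'$ embeds in $es^d\in W(c)$.
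- *The types agree and the root of $p'$ goes strictly below the root of $s$.* Then $e=//$ and the root of $s$ is an inner node. By anchoredness it has a label $a\in\Sigma$. No node is mapped to it, so the same map embeds $c'$ in $//s^a\in W(c)$.

*Claim 3.* Put $m=\|s\|$. The pattern $s$ has at most $m$ conditions, so Claim 3 for $s$ gives
$$\|W(c)\|\le(1+m)+\sum_{d\in s}\bigl(1+m\|d\|\bigr)\le 1+2m+m^2=\|c\|^2 .$$
Hence $\|q^c\|\le\|q-c\|+\|c\|^2\le(\|q-c\|+\|c\|)\cdot\|c\|=\|q\|\cdot\|c\|$. ◀

## 5 Characterizability of anchored twig queries

We now assemble the examples. Let $q$ be a reduced anchored query of height $k$. Choose distinct labels $y,z$ that do not occur in $q$, and abbreviate $t_{z,k}$ to $t$. Define
$$\mathit{Char}(q)=\{(t_{y,0}(q),+),\ (t(q),+)\}\ \cup\ \{(t(q^c),-) : c\in q\text{ is a branch}\}.$$
Each of these $q^c$ keeps the root label $r$, so it is a query.

For $q=r/a//b$, the positive examples are $r/a/b$ and $r/a/z/z/b$. The only negative example is
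$$r[/z/z/z/b]\,[/a/z/z/z]\,[/z/z/a/z/z/b].$$

▶ **Theorem 5.1** ([9, Theorem 7.3], with explicit bounds). *The class of anchored twig queries is succinctly characterizable. Each anchored query of size $n$ is characterized in this class by at most $n+1$ examples with at most $4n^3$ nodes in total. The examples can be computed in polynomial time.*

**Proof.** We may assume that the query $q$ is reduced. We show that $\mathit{Char}(q)$ has the required properties.

*Consistency.* Both positive trees satisfy $q$. For each branch $c\in q$, Lemma 4.2(1) gives $q\not\to q^c$. Hence $q\not\to t(q^c)$ by Lemma 3.2.

*Uniqueness.* Let $p$ be an anchored query consistent with $\mathit{Char}(q)$. Since $p\to t_{y,0}(q)$, it has height at most $k$ and does not use $z$. Since $p\to t(q)$, Lemma 3.2 gives $p\to q$.

Suppose that $q\not\to p$. Then $c\not\to p$ for some $c\in q$, and $c$ is a branch because both roots are labeled $r$. Lemma 4.2(2) gives $p\to q^c\to t(q^c)$, so a negative example satisfies $p$, a contradiction. Thus $p$ and $q$ embed in each other and are equivalent.

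*Size.* There are two positive examples and at most $n-1$ negative ones. Put $w=\|q\|\le 2n-1$. For a query $s$, the trees $t_{y,0}(s)$ and $t(s)$ each have at most $(k+1)\|s\|$ nodes. By Lemma 4.2(3), the weights of the queries $q^c$ sum to at most $w^2$. Since $k+1\le n$, the total number of nodes is at most
$$(k+1)(2w+w^2)\le n(w+1)^2\le 4n^3 .$$

Finally, Definition 4.1 can be evaluated bottom-up, once for each of the $w$ conditions at the nodes of $q$. Each result has weight at most $w^2$, so the construction takes polynomial time. ◀

▶ **Remark 5.2.** Some duplication is unavoidable. Take $q=r/a[/b_1]\cdots[/b_m]$ with distinct labels. Let $p$ have root $r$ and $m$ copies of the branch of $q$, where the $i$-th copy lacks $b_i$. Then $p$ is anchored and strictly more general than $q$, so every characterizing set for $q$ has a negative example satisfying $p$. In this tree the $m$ copies of $a$ have distinct images, as otherwise it would satisfy $q$. The tree therefore has more than $m^2$ nodes.

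### 5.1 The injective semantics

The proof above does not pass through the injective semantics, but the same observation settles that case too. Following [9], call an embedding $\lambda$ *injective* if $\lambda(u)$ is an ancestor of $\lambda(v)$ exactly when $u$ is an ancestor of $v$, where each node counts as its own ancestor. We then write $p\to_\circ s$. Such embeddings are one-to-one and compose, and $s\to_\circ t_{z,k}(s)$. The *injective semantics* defines satisfaction by $\to_\circ$ in place of $\to$.

▶ **Theorem 5.3** ([9, Theorem 6.4]). *The class of anchored twig queries remains succinctly characterizable when the injective semantics is used.*

**Proof.** Lemma 3.2 also holds for $\to_\circ$. Its proof changes the embedding only by sliding the image of a $\star$-leaf down a path of new nodes. By injectivity, no other image lies at or below that image. None lies on a higher new node of the same path either, because only leaves go to new nodes. So the slide preserves the ancestor relation between images.

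Let $q$ be anchored and of size $n$; this time we do not reduce it. Choose $k,y,z$ and $t$ as before. Let $G$ consist of the at most $3n$ queries, anchored or not, obtained by applying one of the elementary steps of [9] at a non-root node $v$:

- replace the label of a named $v$ with $\star$;
- change a $/$-edge entering $v$ into a $//$-edge;
- delete $v$ and attach its children to its parent by $//$-edges.

Take $t_{y,0}(q)$ and $t(q)$ as positive examples, and the trees $t(s)$ for $s\in G$ as negative ones. Each has at most $n^2$ nodes.

Each step lowers the number of named nodes, of $/$-edges or of nodes. Hence $q\not\to_\circ s$ for all $s\in G$, and $q$ is consistent with the examples by the injective form of Lemma 3.2.

Let $p$ be anchored and consistent. As before, the positive examples yield an injective embedding $\lambda$ of $p$ in $q$, and the negative ones show that $p\not\to_\circ s$ for all $s\in G$. If $\lambda$ missed a node, it would still be an injective embedding after the third step at that node. So $\lambda$ is onto, and hence an isomorphism of the underlying trees. If it sent a $\star$ to a named node, or a $//$-edge to a $/$-edge, it would likewise survive the first or the second step. Thus $p$ and $q$ are isomorphic. ◀

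## 6 Conclusions and future work

Succinct characterizability of anchored twig queries follows from two facts. A stretched query is indistinguishable from the original for anchored queries of small height, and a recursion of quadratic size covers all strict generalizations of a reduced anchored query. The queries in this cover need not be anchored, so the neighborhood structure of the anchored class never has to be determined. That structure, which [9] studies for its own sake, is not described by our argument.

**Future work.** Remark 5.2 and Theorem 5.1 place the worst-case total size of a smallest characterizing set between quadratic and cubic. We do not know the exact order. It is also natural to ask whether the operation $q\mapsto q^c$ supports efficient learning of anchored queries from membership queries, as frontiers do in [2, 4].
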